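# Joint Policy Testing on a Fixed Budget: Approaching the Characteristic Time on Hard, Regular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider joint policy testing in a discounted tabular Markov decision process when the length $T$ of the trajectory is fixed in advance. Wang and Ariu (2026) showed that a learner who may choose when to stop needs about $T^\star(p)\log(1/\delta)$ transitions to determine the signs of $J$ policy values. In best-arm identification, rates of this kind are known to be unattainable on a fixed budget. We prove that joint testing behaves differently.

Call a kernel *regular* if it is communicating and each target value has positive asymptotic variance. For every compact set of regular kernels and every $\varepsilon\in(0,1]$, one algorithm, tuned to the set and to $\varepsilon$, satisfies

$$\limsup_{T\to\infty}\frac{T}{\log(1/\mathbb P_p(\text{error}))}\le\max\Big\{(1+\varepsilon)T^\star(p),\ \frac{C}{\varepsilon^{2}}\Big\}$$

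at every instance $p$ in the set. It follows a single trajectory, has a finite-$T$ guarantee, and solves $O(1/\varepsilon)$ semidefinite programs of polynomial size. The leading constant cannot be lowered uniformly, and the order $\varepsilon^{-2}$ is necessary on a two-state example. Assuming that the value gradients are pairwise nonparallel, we also determine which functions of the sign vector admit such a guarantee in every MDP. Every other function loses a factor of at least two on some MDP.

## 1. Introduction

In joint policy testing, a learner controls one trajectory of an unknown MDP and must report the sign of the value of each of $J$ given policies. Wang and Ariu (2026) treat this problem at fixed confidence. They identify a characteristic time $T^\star(p)$, the number of transitions needed per unit of $\log(1/\delta)$. They also approach it with an adaptive algorithm, under an ergodicity assumption.

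Many experiments have a length that is set beforehand. Their quality is measured by the probability that the final answer is wrong. This raises the question of whether $T^\star(p)$ still describes the problem: can one algorithm, knowing neither $p$ nor its difficulty, err with probability about $e^{-T/T^\star(p)}$?

A fixed-confidence analysis does not answer this question. It may disregard trajectories on which the estimated model is misleading, because they are rare. On a fixed budget, those trajectories determine the error probability. A misleading estimate directs samples to the wrong rows, which lets the mistake persist. In best-arm identification this costs a factor that grows with the number of arms. An MDP adds further obstacles: the values are nonlinear in the kernel, the variances are unknown, and so are the routes to the informative states.

We show that the loss can nevertheless be made arbitrarily small on all sufficiently hard regular instances. Our algorithm, PT-VOTE, works in batches. In each batch it computes an allocation and a signed vote for every policy. The two are chosen together, so that a vote falling short in the true direction can only come from an estimate that is improbable under that allocation. The output is the sign of the summed votes.

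**Contributions.** First, we bound the error probability at every budget, uniformly over any compact set of regular kernels (Theorem 3.4). The exponent is at least $1/((1+\varepsilon)T^\star(p))$ whenever $T^\star(p)\ge C/\varepsilon^2$.

Second, we show that both terms of the guarantee are needed. No consistent strategy beats the leading constant near a regular full-support kernel with one vanishing value (Theorem 2.2). On a two-state example, any bound of the form $(1+\varepsilon)T^\star(p)+K$ with small $\varepsilon$ has $K\ge 1/(32\varepsilon^2)$ (Theorem 2.3).

Third, we give a navigation rule that uses no model and no mixing argument. It collects prescribed sample counts with a waste controlled pathwise by their flow imbalance and the transition noise.

Finally, we classify the functions of the sign vector for which the guarantee holds, assuming pairwise nonparallel gradients (Theorem 3.6).

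**Scope of the upper bound.** The constants, and the admissible range of the two tuning parameters, depend on the compact set of kernels. Kernels may have zero entries and may be periodic. The alternatives in $T^\star(p)$ range over all kernels. The analysis assumes exact solutions of the semidefinite programs.

### 1.1. Related work

**Policy testing.** Ariu et al. (2025) study one policy under static sampling from a generative model. Wang and Ariu (2026) pass to several policies and an adaptive trajectory. We adopt their model and benchmark. Both works concern fixed confidence.

**Thresholding bandits.** The stateless version of our problem was introduced, with a fixed budget, by Locatelli et al. (2016). Ouhamma et al. (2021) show that a variant of their algorithm obtains one quarter of the sub-Gaussian oracle exponent. These analyses treat each arm separately, whereas here all tests share the same rows.

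**Fixed-budget identification.** Carpentier and Locatelli (2016) proved that best-arm identification pays a logarithmic price for adaptation. Further impossibility results are due to Degenne (2023), Wang et al. (2024) and Goldberger (2026). Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones at a logarithmic cost.

Komiyama et al. (2022) describe minimax exponents through a many-batch game and approach its value by Delayed Optimal Tracking. Komiyama et al. (2025) obtain constant-factor approximations. Our update of the kernel estimate, and the convexity argument (E.2), are adapted from Delayed Optimal Tracking. What we add is an explicit allocation and decision rule whose exponent can be compared with $1/T^\star(p)$, and a way to run it on one trajectory.

**Navigation.** Al Marjani et al. (2021) and Wang and Ariu (2026) realize an occupancy by running the policy it induces and relying on mixing. Hu et al. (2026) study large-deviation rates for finding an optimal policy on a fixed budget. Our rule borrows from the classical construction of Euler tours and from rotor walks (Holroyd and Propp, 2010).

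## 2. Problem setup and lower bounds

The finite state and action spaces $\mathcal S,\mathcal A$, the reward $r$, the initial law $\rho$, the discount $\gamma\in(0,1)$ and the policies $\pi^{(1)},\dots,\pi^{(J)}$ are known. The kernel $p\in\mathcal P=\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$ is unknown. We call $z=(s,a)$ a *row* and write $p_z=p(\cdot\mid z)$. The norm $|\cdot|$ is Euclidean.

Let $V_{p,j}$ be the value function of $\pi^{(j)}$ and set $v_j(p)=V_{p,j}(\rho)$. A kernel is a *test kernel* if no $v_j(p)$ vanishes. Its answer is $\mathrm{Ans}(p)=(\operatorname{sign}v_j(p))_{j\in[J]}$.

For each budget $T$, a strategy chooses $T$ actions along one trajectory and outputs $\hat\imath_T\in\{+,-\}^J$. Its *error exponent* is

$$E(p):=\liminf_{T\to\infty}\frac1T\log\frac1{\mathbb P_p(\hat\imath_T\ne\mathrm{Ans}(p))}.$$

The strategy is *consistent* on a set if its error probability tends to zero at each test kernel of that set.

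### 2.1. Occupancy measures and the characteristic time

The flow imbalance of a vector $N\in\mathbb R^{\mathcal S\times\mathcal A}$ is

$$\partial_pN(s'):=\sum_aN_{s'a}-\sum_zN_z\,p(s'\mid z).$$

Let $\Sigma_p$ be the set of probability vectors $\omega$ with $\partial_p\omega=0$, and let $\Sigma_p^+$ consist of its strictly positive elements. Put

$$\Phi(p;\omega,q):=\sum_z\omega_z\mathrm{KL}(p_z\|q_z),\qquad \mathrm{Alt}(p):=\{q\in\mathcal P: v_j(q)v_j(p)<0\text{ for some }j\}.$$

The characteristic time of Wang and Ariu (2026) is given by

$$\frac1{T^\star(p)}:=\sup_{\omega\in\Sigma_p}\ \inf_{q\in\mathrm{Alt}(p)}\Phi(p;\omega,q).$$

### 2.2. Regular kernels

Let $D_{p,j}(z)$ be the expected discounted number of visits to $z$ under $\pi^{(j)}$, started from $\rho$. Define

$$f_{p,j}(z,s'):=\gamma D_{p,j}(z)\big(V_{p,j}(s')-p_zV_{p,j}\big),\qquad g_{p,j}(z,s'):=\sqrt{p(s'\mid z)}\,f_{p,j}(z,s').$$

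We call $g_{p,j}$ the *gradient* of the $j$-th value. With equally many samples per row, $|g_{p,j}|^2$ is the asymptotic variance of the plug-in estimate of $v_j(p)$.

**Definition 2.1 (Regularity).** A kernel $p$ is *regular* if it is communicating and $g_{p,j}\ne0$ for every $j$.

Communication means that the state chain $P_p$ under uniformly random actions is irreducible. Regular kernels form an open subset of $\mathcal P$. If the expected one-step reward of each target policy is nonconstant across states, as Wang and Ariu (2026) assume, then every full-support kernel is regular.

Throughout, $\mathcal K$ is a compact set of regular kernels. Positive constants $c,C$ depend only on $\mathcal K$ and the known primitives, and may change from line to line.

### 2.3. Lower bounds

**Theorem 2.2 (The leading constant).** *Let $\lambda$ be a regular full-support kernel at which exactly one value vanishes. Every strategy that is consistent on a neighborhood of $\lambda$ satisfies*

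$$\limsup_{p\to\lambda}E(p)\,T^\star(p)\le1,$$

*where $p$ ranges over test kernels.*

**Theorem 2.3 (The additive term).** *There are an MDP with two states, two actions and one target policy, a compact set $\mathcal K$ of regular kernels, and $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and a strategy satisfies*

$$1/E(p)\le(1+\varepsilon)T^\star(p)+K$$

*at every test kernel in $\mathcal K$, then $K\ge1/(32\varepsilon^2)$. In particular, no finite $K$ works for $\varepsilon=0$.*

Both proofs are in Appendix B.

## 3. PT-VOTE: allocation, navigation, and voting

### 3.1. Design principles

**Allocations paired with votes.** At an estimate $\lambda$, we seek an allocation $\omega$ and a vote vector $\varphi$ such that, approximately,

$$\Phi(\lambda;\omega,p)+\varphi_jv_j(p)\ge1/T^\star(p)$$

for every policy $j$ and every hard instance $p$. This inequality can be summed over batches. If the summed vote has the wrong sign, the accumulated divergence must be large.

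**Delayed estimates.** The estimate of a row forgets old data at the rate at which that row is sampled. The accumulated divergence is then dominated by a sum of empirical divergences, which has an exponential tail.

**Navigation by quotas.** Each batch prescribes a number of samples for every row. Poor navigation can delay a batch, but it does not alter the batch's composition.

### 3.2. The allocation program

For $x\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ with rows $x_z$, write $\|x\|_\omega^2=\sum_z\omega_z|x_z|^2$. For regular $\lambda$, define

$$\ell_j(x):=v_j(\lambda)+\langle g_{\lambda,j},x\rangle,\qquad\Lambda_j(\lambda,\omega):=\sum_z\frac{|g_{\lambda,j}(z,\cdot)|^2}{\omega_z},$$

$$Y_\lambda:=\Big\{y\in\mathbb R_+^J:\ \sum_ky_k\Lambda_k(\lambda,\omega)\ge1\ \text{ for all }\omega\in\Sigma_\lambda^+\Big\}.$$

The *allocation program* asks for $\omega\in\Sigma_\lambda$, $\varphi^\circ\in\mathbb R^J$ and $y^1,\dots,y^J\in Y_\lambda$ such that

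$$\|x\|_\omega^2+2\varphi^\circ_j\,\ell_j(x)\ \ge\ \sum_ky^j_k\,\ell_k(x)^2\qquad\text{for all }x\text{ and all }j\in[J].\tag{1}$$

**Proposition 3.1 (Feasibility).** *For every regular $\lambda$, the allocation program has a solution. It is a semidefinite feasibility problem of size polynomial in $|\mathcal S|$, $|\mathcal A|$ and $J$.*

For regular $\lambda$, the routine $\mathtt{Design}(\lambda)$ solves the program and returns $(\omega,\varphi)$, where $\varphi$ is $\varphi^\circ$ clipped coordinatewise to $[-\beta,\beta]$. For other $\lambda$, it returns any $\omega\in\Sigma_\lambda$ and $\varphi=0$.

Adding a floor $\mu$ to the allocation extends (1) from the linearized values to the true ones. This holds however inaccurate $\lambda$ is.

**Proposition 3.2 (Voting inequality).** *There are $c,C$ such that the following holds whenever $0<C\beta\le\mu\le1/C$. Let $p\in\mathcal K$ be a test kernel, let $\lambda$ be any kernel with $\operatorname{supp}\lambda\subseteq\operatorname{supp}p$, and let $(\omega,\varphi)=\mathtt{Design}(\lambda)$. Then, for every $j$,*

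$$\Phi(\lambda;\omega+\mu\mathbf 1,p)+\varphi_jv_j(p)\ \ge\ (1-C\mu)\min\Big\{\frac1{T^\star(p)},\,c\beta^2\Big\}.$$

Appendix C proves both propositions.

### 3.3. Realizing an allocation

Given positive integer quotas $m=(m_z)$, the routine $\mathtt{Collect}(m)$ repeats the following step until all quotas are filled.

- If some action at the current state has an unfilled quota, play it and record the transition.
- Otherwise, play the next action in a cyclic order kept for that state, and discard the transition.

It returns the empirical kernel of the recorded transitions.

**Proposition 3.3 (Navigation waste).** *Let $p\in\mathcal K$, and run $\mathtt{Collect}(m)$ until it finishes or is interrupted. Let $R$ be the vector of recorded counts. Let*

$$\zeta(s'):=\sum_t\big(\mathbf 1\{s_{t+1}=s'\}-p(s'\mid s_t,a_t)\big),$$

*where the sum covers all steps of the call. On every trajectory, at most $C(\|\partial_pR\|_1+\|\zeta\|_1+1)$ steps are discarded.*

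The proof is in Appendix D.

> **Algorithm 1: PT-VOTE$(\mu,\beta)$**
>
> **Input:** budget $T$, floor $\mu\in(0,1]$, clipping level $\beta>0$. Set $n=\lceil\mu T\rceil$.
>
> 1. Set $m_{0,z}=2n$ for all $z$, and $\lambda_1=\hat p_0=\mathtt{Collect}(m_0)$.
> 2. For $k=1,2,\dots$:
>    - Compute $(\omega_k,\varphi_k)=\mathtt{Design}(\lambda_k)$.
>    - Set $m_{k,z}=\lceil n(\omega_{k,z}+\mu)\rceil$ and $\hat p_k=\mathtt{Collect}(m_k)$.
>    - Update $\lambda_{k+1,z}=\lambda_{k,z}+\frac{m_{k,z}}{2n}(\hat p_{k,z}-\lambda_{k,z})$.
> 3. Interrupt after $T$ transitions in total. Let $K$ be the number of completed batches with $k\ge1$. Return the signs of $\sum_{k=1}^K\varphi_k$, breaking ties arbitrarily.

Since $m_{k,z}\le2n$, the update is a convex combination. Each batch takes at least $n$ steps, so $K\le1/\mu$.

### 3.4. Main guarantee

**Theorem 3.4 (Fixed-budget upper bound).** *Let $\mathcal K$ be a compact set of regular kernels. There are $c,C$ such that, for all $0<C\beta\le\mu\le1/C$, all $T\ge2$ and all test kernels $p\in\mathcal K$, PT-VOTE$(\mu,\beta)$ satisfies*

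$$\mathbb P_p(\hat\imath_T\ne\mathrm{Ans}(p))\ \le\ T^{7|\mathcal S|^2|\mathcal A|/\mu}\exp\Big(-(1-C\mu)\,T\min\Big\{\frac1{T^\star(p)},\,c\beta^2\Big\}\Big).$$

*In particular, for $\varepsilon\in(0,1]$, the choice $\mu=\varepsilon/(2C)$ and $\beta=\mu/C$ gives*

$$\frac1{E(p)}\le\max\Big\{(1+\varepsilon)T^\star(p),\ \frac{C'}{\varepsilon^2}\Big\}\tag{2}$$

*at every test kernel in $\mathcal K$, where $C'$ does not depend on $p$ or $\varepsilon$.*

The proof is in Appendix E.

**Remark 3.5 (Ranking).** The proof uses only that each $v_j$ is twice continuously differentiable on $\mathcal P$, with $f_{p,j}$ its rowwise centered derivative. It therefore applies to the signs of all differences $v_i-v_j$. This gives (2) for ranking the policies, with the characteristic time of the ranking problem. The kernels must then be communicating, with $g_{p,i}\ne g_{p,j}$ for $i\ne j$.

### 3.5. Other questions about the signs

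A learner might need only $\psi(\mathrm{Ans}(p))$ for a nonconstant function $\psi$ on $\{+,-\}^J$. Define $T^\star_\psi(p)$ by taking as alternatives the test kernels with a different value of $\psi$. Define errors and $E(p)$ accordingly. A coordinate is *pivotal* at a sign vector if flipping it changes $\psi$.

**Theorem 3.6 (Dichotomy).**

*(i) Suppose each coordinate is pivotal either at all sign vectors or at none. Suppose also that the gradients $g_{p,j}$ are pairwise nonparallel at every $p\in\mathcal K$. Then Theorem 3.4 holds with $T^\star_\psi$, for PT-VOTE run on the pivotal policies.*

*(ii) For every other $\psi$, there is a two-state MDP with a compact set $\mathcal K$ of regular kernels, with pairwise orthogonal gradients, such that the following holds. For each strategy consistent on $\mathcal K$, there are test kernels $p_i\in\mathcal K$ with*

$$T^\star_\psi(p_i)\to\infty,\qquad\limsup_iE(p_i)\,T^\star_\psi(p_i)\le\tfrac12.$$

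Reporting all signs, or the number of positive values, falls under (i). For $J\ge2$, asking whether all values are positive falls under (ii). The proof, in Appendix F, extends the idea behind the positivity example of Degenne (2023).

## 4. Conclusion

On compact sets of regular kernels, a fixed budget costs joint policy testing at most a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-2})$, relative to the fixed-confidence characteristic time. This trade-off cannot be improved in general.

**Limitations.** The constants depend on hitting times of the uniform-action walk, which can be exponential in the number of states. They also deteriorate as a gradient approaches zero. Theorem 2.2 concerns one nearly vanishing value. We do not claim that $1/T^\star(p)$ bounds the exponent from above when several values are small together.

**Future directions.** It would be useful to replace the hitting times by the diameter, and to treat nearly deterministic returns, where the quadratic approximation fails.

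## Appendix roadmap

Appendix A compares $T^\star$ with a quadratic design problem. Appendix B uses this comparison for the lower bounds. Appendices C and D analyze allocation and navigation, and Appendix E combines them. Appendix F proves the dichotomy.

## A. Quadratic approximation of the characteristic time

Let $h(\lambda,p):=|\sqrt\lambda-\sqrt p|$, with roots taken entrywise. Choose $r_0>0$ so small that the closed $r_0$-neighborhood $\mathcal K'$ of $\mathcal K$ in this metric contains only regular kernels. Set

$$\sigma:=\min_{\lambda\in\mathcal K'}\min_j|g_{\lambda,j}|>0.$$

Let $u_\lambda\in\Sigma_\lambda^+$ be the occupancy of the uniform policy. By compactness, the following hold uniformly on $\mathcal K'$:

- the entries of $u_\lambda$ are at least some $c_0>0$;
- the expected hitting times of $P_\lambda$ are bounded;
- $I-P_\lambda$ has a bounded inverse on zero-sum row vectors.

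### A.1. Deviance coordinates

The maps $p\mapsto V_{p,j}$ and $p\mapsto D_{p,j}$ are Lipschitz. The simulation identity

$$v_j(q)-v_j(\lambda)=\gamma\sum_zD_{\lambda,j}(z)(q_z-\lambda_z)V_{q,j}$$

and the definition of $g$ therefore give, for all kernels $\lambda,q$,

$$|v_j(q)-v_j(\lambda)-\langle q-\lambda,f_{\lambda,j}\rangle|\le C|q-\lambda|^2,\qquad|g_{q,j}-g_{\lambda,j}|\le Ch(\lambda,q).\tag{A.1}$$

We use the classical signed deviance. For $\alpha,t\ge0$, with $t>0$ if $\alpha>0$, let

$$x(\alpha,t):=\operatorname{sign}(t-\alpha)\sqrt{2\big(\alpha\log(\alpha/t)-\alpha+t\big)}.$$

Writing $x=x(\alpha,t)$, we have

$$0\le t-\alpha-\sqrt\alpha\,x\le x^2/2,\qquad|\sqrt t-\sqrt\alpha|\le|x|.\tag{A.2}$$

For $\alpha=0$ this is immediate. Otherwise rescale to $\alpha=1$, so that $x^2/2=t-1-\log t$. The elementary bounds $\log t\le x\le t-1$ give the first claim. The bound $\log t\le2(\sqrt t-1)$ gives the second.

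If $\operatorname{supp}\lambda\subseteq\operatorname{supp}q$, define $x=x(\lambda,q)$ entrywise. The definition, (A.1) and (A.2) yield

$$\Phi(\lambda;\omega,q)=\tfrac12\|x\|_\omega^2,\qquad h(\lambda,q)\le|x|,\qquad|v_j(q)-v_j(\lambda)-\langle g_{\lambda,j},x\rangle|\le C|x|^2.\tag{A.3}$$

These relations need no lower bound on the transition probabilities.

### A.2. The quadratic rate

For regular $\lambda$ and $v\in\mathbb R^J$, define

$$Q_\lambda(v):=\sup_{\omega\in\Sigma_\lambda^+}\min_j\frac{v_j^2}{2\Lambda_j(\lambda,\omega)},\qquad Q(p):=Q_p(v(p)).$$

**Lemma A.1 (Dependence on the values).** *For $\lambda\in\mathcal K'$, the function $\sqrt{2Q_\lambda(v)}$ is at most $\min_j|v_j|/\sigma$ and is $(1/\sigma)$-Lipschitz in the supremum norm.*

*Proof.* The first claim follows from $\Lambda_j\ge\sigma^2$. For the second, let $d=\|v-v'\|_\infty$ and $m=\min_j|v_j|$. If $m=0$, the first claim gives $\sqrt{2Q_\lambda(v')}\le d/\sigma$. Otherwise $|v'_j|\le(1+d/m)|v_j|$ for all $j$, so

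$$\sqrt{2Q_\lambda(v')}\le(1+d/m)\sqrt{2Q_\lambda(v)}\le\sqrt{2Q_\lambda(v)}+d/\sigma.\qquad\square$$

**Lemma A.2 (Dependence on the kernel).** *If $p\in\mathcal K$ and $h=h(\lambda,p)\le r_0$, then $Q_\lambda(v)\ge(1-Ch)Q_p(v)$ for all $v$.*

*Proof.* Assume $h>0$ and take $\omega\in\Sigma_p^+$. The vector $\partial_\lambda\omega$ has zero sum and norm at most $Ch$. Hence there is a zero-sum $\xi$ with $\xi(I-P_\lambda)=-\partial_\lambda\omega$ and $|\xi|\le Ch$. The vector $\tilde\omega_{sa}=\omega_{sa}+\xi_s/|\mathcal A|$ has total mass one and satisfies $\partial_\lambda\tilde\omega=0$.

Put $\omega'=(1-t)\tilde\omega+tu_\lambda$ with $t=C_1h$. We may assume $t\le1/2$, since otherwise the claim is trivial for large $C$. For $C_1$ large enough, $\omega'_z\ge(1-t)\omega_z+h$ for every $z$. In particular $\omega'\in\Sigma_\lambda^+$.

Applying $(a+b)^2/(u+w)\le a^2/u+b^2/w$ in each row gives

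$$\Lambda_j(\lambda,\omega')\le\frac{\Lambda_j(p,\omega)}{1-t}+\frac{|g_{\lambda,j}-g_{p,j}|^2}{h}\le(1+Ch)\Lambda_j(p,\omega).$$

The last step uses (A.1) and $\Lambda_j(p,\omega)\ge\sigma^2$. $\square$

**Lemma A.3 (Comparison with $T^\star$).** *If $p\in\mathcal K$ is a test kernel and $Q=Q(p)\le c$, then*

$$(1-C\sqrt Q)\,Q\le1/T^\star(p)\le(1+C\sqrt Q)\,Q.$$

*Proof.* We drop $p$ from $v_j$, $g_j$ and $\Lambda_j$. Let $t=C_1\sqrt Q$, where $C_1\ge1$ is chosen below. Take $Q$ small enough that $t\le1/2$.

*Lower bound.* Take $\omega\in\Sigma_p^+$ and let $Q_\omega=\min_jv_j^2/(2\Lambda_j(\omega))\le Q$. Let $q\in\mathrm{Alt}(p)$ flip the sign $j$. We may assume that its row divergences are finite, and set $x=x(p,q)$. By (A.3) and Cauchy–Schwarz,

$$|v_j|\le\sqrt{\Lambda_j(\omega)}\,\|x\|_\omega+C|x|^2.$$

Thus $\|x\|_\omega\ge\sqrt{2Q_\omega}-C|x|^2$, which implies $\frac12\|x\|_\omega^2\ge Q_\omega-C\sqrt Q\,|x|^2$. Since $\|x\|^2_{u_p}\ge c_0|x|^2$, a large $C_1$ gives

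$$\Phi\big(p;(1-t)\omega+tu_p,q\big)\ge(1-t)Q_\omega.$$

Take the infimum over $q$ and then the supremum over $\omega$.

*Upper bound.* Take $\omega\in\Sigma_p$ and let $\omega'=(1-t)\omega+tu_p$. Choose $j$ with $v_j^2\le2Q\Lambda_j(\omega')$, and define

$$x_z:=-\frac{v_j\,g_j(z,\cdot)}{\omega'_z\,\Lambda_j(\omega')}.$$

Then $x\ne0$, $v_j+\langle g_j,x\rangle=0$, and

$$(1-t)\|x\|_\omega^2+c_0t|x|^2\le\|x\|_{\omega'}^2\le2Q.\tag{A.4}$$

In particular $\|x\|_\omega\le2\sqrt Q$ and $|x|^2\le2\sqrt Q/c_0$.

Move slightly further, to

$$x':=x-\operatorname{sign}(v_j)\,C_2|x|^2\,g_j/|g_j|^2.$$

For fixed $C_2$ and small $Q$, we have $|x'|\le2|x|\le1$. The vector $x'$ vanishes outside $\operatorname{supp}p$, and each row $x'_z$ is orthogonal to $\sqrt{p_z}$.

For $\alpha>0$, the map $x(\alpha,\cdot)$ is a bijection from $(0,\infty)$ to $\mathbb R$. So there is an array $\tilde q$, with the same support as $p$, whose deviances from $p$ equal $x'$. By (A.2), its row sums $Z_z$ lie in $[1,1+|x'|^2/2]$. The kernel $q_z=\tilde q_z/Z_z$ satisfies

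$$\mathrm{KL}(p_z\|q_z)=\tfrac12|x'_z|^2+1-Z_z+\log Z_z\le\tfrac12|x'_z|^2,\qquad|q-p-\sqrt p\,x'|\le C|x'|^2.$$

By (A.1), $\operatorname{sign}(v_j)\,v_j(q)\le(C_3-C_2)|x|^2$, where $C_3$ does not depend on $C_1$ or $C_2$. Choosing $C_2>C_3$ puts $q$ in $\mathrm{Alt}(p)$. Moreover,

$$2\Phi(p;\omega,q)\le\big(\|x\|_\omega+C_2|x|^2/\sigma\big)^2\le\|x\|_\omega^2+C_4\sqrt Q\,|x|^2,$$

where $C_4$ does not depend on $C_1$. If $c_0C_1\ge C_4$, then (A.4) bounds the right side by $2Q/(1-t)$. Since $\omega$ was arbitrary, the claim follows. $\square$

Together, the three lemmas show that for any regular $\lambda$ with a vanishing value,

$$1/T^\star(p)\ge(1-o(1))\,Q_\lambda(v(p))\qquad\text{as }p\to\lambda\text{ along test kernels}.\tag{A.5}$$

Here Lemma A.2 is applied with the roles of $p$ and $\lambda$ exchanged.

## B. Proofs of the lower bounds

We begin with the usual change of measure (Kaufmann et al., 2016).

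**Lemma B.1.** *Suppose the error probability at a test kernel $\lambda$ tends to zero. Then there is $\omega\in\Sigma_\lambda$ such that $E(p)\le\Phi(\lambda;\omega,p)$ for every test kernel $p$ that has a different answer and satisfies $\operatorname{supp}\lambda\subseteq\operatorname{supp}p$.*

*Proof.* Let $\omega_T$ be the vector of expected visit fractions under $\lambda$. Arrivals at and departures from a state differ by at most one. Hence every limit point $\omega$ of $(\omega_T)$ lies in $\Sigma_\lambda$.

Let $A_T$ be the event that the output is the answer of $\lambda$. This event is an error under $p$. The chain rule and data processing give

$$T\,\Phi(\lambda;\omega_T,p)\ge\mathbb P_\lambda(A_T)\log\frac1{\mathbb P_p(A_T)}-\log2.$$

Divide by $T$ and pass to a subsequence on which $\omega_T\to\omega$. $\square$

**Proof of Theorem 2.2.** Say $v_1(\lambda)=0$, and put $\Lambda^\star=\inf_{\omega\in\Sigma_\lambda^+}\Lambda_1(\lambda,\omega)$. Let $X$ be the affine set of those $x$ with $\langle g_{\lambda,1},x\rangle=1$ and $x_z\perp\sqrt{\lambda_z}$ for every $z$.

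For positive $\omega$, we have $\inf_X\|x\|_\omega^2=1/\Lambda_1(\lambda,\omega)\le1/\Lambda^\star$. The bound $1/\Lambda^\star$ extends to all of $\Sigma_\lambda$ by mixing with $u_\lambda$. By the minimax theorem, for each $\iota>0$ there is $x\in X$ with

$$\max_{\omega\in\Sigma_\lambda}\|x\|_\omega^2\le(1+\iota)/\Lambda^\star.$$

Set $\lambda_p=p-(1+\iota)v_1(p)\sqrt\lambda\,x$. For $p$ near $\lambda$, this is a full-support test kernel with $v_1(\lambda_p)=-(\iota+o(1))v_1(p)$. Also,

$$\mathrm{KL}(\lambda_{p,z}\|p_z)=\tfrac12(1+\iota)^2v_1(p)^2\big(|x_z|^2+o(1)\big).$$

As $p\to\lambda$, limit points of elements of $\Sigma_{\lambda_p}$ belong to $\Sigma_\lambda$. Lemma B.1, applied at $\lambda_p$, therefore gives

$$E(p)\le\big((1+\iota)^3+o(1)\big)\frac{v_1(p)^2}{2\Lambda^\star}.$$

The other values stay away from zero, so $Q_\lambda(v(p))\ge(1-o(1))v_1(p)^2/(2\Lambda^\star)$. Apply (A.5) and let $\iota\downarrow0$. $\square$

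**Proof of Theorem 2.3.** Take states $\{1,2\}$ with rewards $1$ and $-1$, actions $\{a,b\}$, $\gamma=1/2$ and $\rho=(3/4,1/4)$. The target policy is uniform.

Under the kernel $p(\theta,\eta)$, the next state is $1$ with probability $1/2+\theta$ after action $a$, and with probability $\eta$ after action $b$. These probabilities do not depend on the current state. Let

$$\mathcal K=\{p(\theta,\eta):|\theta|\le1/4,\ 0\le\eta\le1/4\}.$$

A direct computation gives $v(p(\theta,\eta))=\theta+\eta$ and $V(1)-V(2)=2$. All kernels in $\mathcal K$ are regular.

At $\lambda=p(0,0)$, the squared row norms of the gradient are $1/16$ for action $a$ and $0$ for action $b$. Allocations approaching $\omega_{1a}=\omega_{2a}=1/2$ give $Q_\lambda(v)\ge2v^2$. By (A.5),

$$1/T^\star(p)\ge(2-o(1))\,v(p)^2\qquad\text{as }p\to\lambda.\tag{B.1}$$

A strategy satisfying the hypothesis with finite $K$ is consistent on $\mathcal K$. Apply Lemma B.1 at $p(-\iota,0)$, and take a limit point of the resulting allocations as $\iota\downarrow0$. Let $w$ be its mass on action $b$. For $0<t\le1/4$,

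$$E(p(t,0))\le(1-w)\big(2t^2+O(t^4)\big),\qquad E(p(0,t))\le w\log\frac1{1-t}\le2wt.$$

Let $t\downarrow0$ in the first bound. The hypothesis and (B.1) give $1-w\ge1/(1+\varepsilon)$, so $w\le\varepsilon$.

By (B.1), there is $t_0\le1/4$ such that $T^\star(p(0,t))\le t^{-2}$ for $t\le t_0$. The second bound then yields

$$K\ge\frac1{2\varepsilon t}-\frac2{t^2}.$$

For $\varepsilon\le\varepsilon_0:=t_0/8$, the choice $t=8\varepsilon$ gives $K\ge1/(32\varepsilon^2)$. $\square$

## C. Allocation analysis

### C.1. A variance inequality

The next lemma is where we use that all the signs are tested. Its hypothesis constrains every matrix $C_i$ by every hyperplane $\{\ell_k=0\}$.

**Lemma C.1.** *Let $\ell_1,\dots,\ell_N$ be affine functions on a Euclidean space, with nonzero gradients $g_1,\dots,g_N$. Let $\mathbb E_1,\dots,\mathbb E_N$ be expectations under finitely supported laws, and let $C_1,\dots,C_N$ be positive definite matrices. Suppose that*

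$$\mathbb E_k\ell_k=0,\qquad g_k^\top C_ig_k\le\mathbb E_i\ell_k^2\qquad\text{for all }i,k.$$

*For nonzero $\alpha\in\mathbb R_+^N$, put*

$$\bar x=\frac{\sum_i\alpha_i\mathbb E_ix}{\sum_i\alpha_i},\qquad S(\alpha)=\sum_i\alpha_i\mathbb E_i(x-\bar x)(x-\bar x)^\top.$$

*Then*

$$F(\alpha):=\sum_i\frac{\alpha_i}{\operatorname{tr}(C_i^{-1}S(\alpha))}\le1.$$

*Proof.* The $i$-th law has positive variance in the direction $g_i$, so all denominators are positive. The function $F$ is continuous and invariant under scaling of $\alpha$. It therefore attains its maximum $H$ at a probability vector $\alpha$.

Delete the indices with $\alpha_i=0$, and translate so that $\bar x=0$. Write

$$S=S(\alpha),\qquad S_k=\mathbb E_kxx^\top,\qquad u_i=1/\operatorname{tr}(C_i^{-1}S).$$

Then $H=\sum_i\alpha_iu_i$. Because $\bar x=0$, we have $\partial S/\partial\alpha_k=S_k$. All partial derivatives of $F$ vanish at $\alpha$, which means that

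$$u_k=\sum_i\alpha_iu_i^2\operatorname{tr}(C_i^{-1}S_k)\qquad\text{for every }k.\tag{C.1}$$

Choose $k$ with the smallest $u_k$, so that $u_k\le H$. Write

$$\ell_k(x)=g^\top x-b,\qquad s=g^\top Sg>0,\qquad c_i=g^\top C_ig.$$

Cauchy–Schwarz gives $gg^\top\preceq c_iC_i^{-1}$. Hence $\operatorname{tr}(C_i^{-1}S_k)\ge g^\top S_kg/c_i$ and $c_k\ge u_ks$. The hypotheses now give

$$g^\top S_kg=\mathbb E_k\ell_k^2+b^2\ge u_ks+b^2,\qquad\sum_i\alpha_ic_i\le\sum_i\alpha_i\mathbb E_i\ell_k^2=s+b^2.$$

Insert these bounds into (C.1) and apply Cauchy–Schwarz again:

$$u_k\ge(u_ks+b^2)\sum_i\frac{\alpha_iu_i^2}{c_i}\ge H^2\,\frac{u_ks+b^2}{s+b^2}\ge H^2\min\{u_k,1\}.$$

If $u_k\le1$, then $H^2\le1$. If $u_k>1$, then $H^2\le u_k\le H$. In both cases $H\le1$. $\square$

### C.2. Proof of Proposition 3.1

Fix a regular $\lambda$ and omit it from the notation. Let $Y'$ be the set of $y\in Y$ with $y_k\le|g_k|^{-2}$ for all $k$. This set is compact and convex. Since $\Lambda_k\ge|g_k|^2$, truncating an element of $Y$ at these levels keeps it in $Y$.

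**Step 1: a dual description of the design value.** For $w\in\mathbb R_+^J$, let

$$\Gamma(w):=\sup_{\omega\in\Sigma^+}\min_k\frac{w_k}{\Lambda_k(\omega)}.$$

We claim that

$$\min_{y\in Y'}\langle y,w\rangle\le\Gamma(w).\tag{C.2}$$

Let $L$ be the closure of $\{u\in\mathbb R^J:u\ge\Lambda(\omega)\text{ for some }\omega\in\Sigma^+\}$. It is convex and closed upward. If $t>\Gamma(w)$, then $w/t\notin L$, because the $\Lambda_k$ are bounded away from zero.

Strict separation gives $y\ge0$ with $\langle y,w\rangle/t<\inf_{u\in L}\langle y,u\rangle$. Rescale so that this infimum is one. Then $y\in Y$ and $\langle y,w\rangle<t$. Truncating $y$ and letting $t\downarrow\Gamma(w)$ proves (C.2).

**Step 2: one solution for all balanced laws.** Call a finitely supported law $\nu$ *$j$-balanced* if $\mathbb E_\nu\ell_j=0$. Define

$$G_j(x):=\|x\|_\omega^2-\sum_ky_k^j\ell_k(x)^2.$$

We seek $(\omega,y^1,\dots,y^J)\in\Sigma\times(Y')^J$ such that

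$$\mathbb E_\nu G_j\ge0\qquad\text{for every }j\text{ and every }j\text{-balanced }\nu.\tag{C.3}$$

These constraints are linear in the unknowns, which range over a compact convex set. By compactness, it suffices to satisfy finitely many of them. By the minimax theorem, it then suffices to satisfy each convex combination of those constraints.

Mixtures of $j$-balanced laws are $j$-balanced. So a convex combination has the form $\sum_{j\in I}\alpha_j\mathbb E_jG_j\ge0$, where $I\subseteq[J]$, $\alpha_j>0$ and $\mathbb E_j\ell_j=0$. Put $\Gamma_j=\Gamma\big((\mathbb E_j\ell_k^2)_k\big)$. By (C.2), it remains to show that

$$\sum_{j\in I}\alpha_j\Gamma_j\le M:=\max_{\omega\in\Sigma}\sum_{j\in I}\alpha_j\mathbb E_j\|x\|_\omega^2.\tag{C.4}$$

This is trivial if every $\Gamma_j$ vanishes. Otherwise, for each $j$ with $\Gamma_j>0$, take $0<\Gamma'_j<\Gamma_j$ and choose $\omega^j\in\Sigma^+$ such that

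$$\Gamma'_j\Lambda_k(\omega^j)\le\mathbb E_j\ell_k^2\qquad\text{for all }k.$$

Let $W_j$ be the diagonal matrix of the form $\|\cdot\|^2_{\omega^j}$, and put $C_j=\Gamma'_jW_j^{-1}$. Then $g_k^\top C_jg_k=\Gamma_j'\Lambda_k(\omega^j)$, so Lemma C.1 applies to these indices.

The matrix $S(\alpha)$ of that lemma satisfies $S(\alpha)\preceq\sum_{j\in I}\alpha_j\mathbb E_jxx^\top$. Hence $\operatorname{tr}(C_j^{-1}S(\alpha))\le M/\Gamma'_j$, and the lemma gives $\sum_j\alpha_j\Gamma'_j\le M$. Letting $\Gamma'_j\uparrow\Gamma_j$ proves (C.4).

**Step 3: the votes.** Suppose $\ell_j(x)>0>\ell_j(x')$. Applying (C.3) to the $j$-balanced law on $\{x,x'\}$ gives

$$-\frac{G_j(x)}{\ell_j(x)}\le\frac{G_j(x')}{|\ell_j(x')|}.$$

Choose $2\varphi_j^\circ$ between the supremum of the left side and the infimum of the right side. Then $G_j+2\varphi_j^\circ\ell_j\ge0$ wherever $\ell_j\ne0$, and hence everywhere by continuity. This is (1).

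**Step 4: semidefinite form.** Nonnegativity of a quadratic polynomial is a linear matrix inequality in its coefficients. Thus (1) consists of $J$ such inequalities, each of order $|\mathcal S|^2|\mathcal A|+1$.

It remains to represent $Y$. Put $b_z=\sum_ky_k|g_k(z,\cdot)|^2$. A vector $y\ge0$ lies in $Y$ if and only if there are $u_z$, $t_z\ge0$ and $\xi\in\mathbb R^{\mathcal S}$ with

$$u_z^2\le t_zb_z,\qquad\sum_zu_z\ge1,\qquad t_{sa}\le1+\xi(s)-\lambda_{sa}\xi.\tag{C.5}$$

Suppose (C.5) holds. Its last condition gives $\langle t,\omega\rangle\le1$ on $\Sigma$. By Cauchy–Schwarz, $1\le(\sum_z\sqrt{t_zb_z})^2\le\sum_zb_z/\omega_z$ on $\Sigma^+$, so $y\in Y$.

Conversely, let $y\in Y$. Let $\omega^\ast$ minimize $\sum_{z:b_z>0}b_z/\omega_z$ over $\Sigma$, with value $B\in[1,\infty)$. Set $t_z=b_z/(B(\omega_z^\ast)^2)$ where $b_z>0$, and $t_z=0$ elsewhere. Optimality of $\omega^\ast$ gives $\langle t,\omega\rangle\le1$ on $\Sigma$, and linear programming duality supplies $\xi$. The numbers $u_z=\sqrt{t_zb_z}$ sum to $\sqrt B\ge1$.

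All conditions in (C.5) are linear or $2\times2$ semidefinite constraints. $\square$

### C.3. Proof of Proposition 3.2

Put $\kappa=\sigma^2\beta^2$, $e=\min\{Q(p),\kappa\}$ and $x=x(\lambda,p)$. By Lemma A.3,

$$e\ge(1-C\beta)\min\{1/T^\star(p),\kappa\}.$$

In view of (A.3), it suffices to prove

$$\tfrac12\|x\|_\omega^2+\tfrac\mu2|x|^2+\varphi_jv_j(p)\ge(1-\mu)e.\tag{C.6}$$

If $|x|>r_0$, the left side is at least $\mu r_0^2/2-C\beta$. This exceeds $\kappa$ when $\beta/\mu$ is small enough.

Now let $|x|\le r_0$. Then $\lambda\in\mathcal K'$, so $\lambda$ is regular. For $y\in Y_\lambda$, the definitions give $2Q_\lambda(v)\le\sum_ky_kv_k^2$. Writing $\ell(x)=(\ell_k(x))_k$, we obtain from (1) that

$$\tfrac12\|x\|_\omega^2+\varphi_j^\circ\ell_j(x)\ge Q_\lambda(\ell(x)).$$

If clipping decreases the second term, then Lemma A.1 gives

$$\varphi_j\ell_j(x)=\beta|\ell_j(x)|\ge\sqrt{\kappa\,Q_\lambda(\ell(x))}.$$

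So in every case,

$$\tfrac12\|x\|_\omega^2+\varphi_j\ell_j(x)\ge\min\{Q_\lambda(\ell(x)),\kappa\}.$$

By Lemma A.1, the function $\min\{Q_\lambda,\kappa\}$ is $2\beta$-Lipschitz. Also $|\varphi_j|\le\beta$. By (A.3), replacing $\ell(x)$ with $v(p)$ on both sides therefore costs at most $C\beta|x|^2$. Lemma A.2 then gives

$$\tfrac12\|x\|_\omega^2+\varphi_jv_j(p)\ge e-C|x|e-C\beta|x|^2.$$

Finally, since $e\le\sigma^2\beta^2$ and $\beta\le\mu$,

$$C|x|e\le\mu e+\frac{C^2e}{4\mu}|x|^2\le\mu e+C'\beta|x|^2.$$

When $\beta/\mu$ is small enough, the term $\mu|x|^2/2$ covers all these multiples of $\beta|x|^2$. This proves (C.6). $\square$

## D. Navigation

**Proof of Proposition 3.3.** Let $U_z$ count the discarded plays of row $z$, and let $d_s=\sum_aU_{sa}$. Counting arrivals and departures along the path gives

$$\|\partial_p(R+U)\|_1\le\|\zeta\|_1+2.$$

The cyclic rule ensures $|U_{sa}-d_s/|\mathcal A||\le1$. Hence $\partial_pU$ differs from $d(I-P_p)$ by a bounded vector, and

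$$\|d(I-P_p)\|_1\le\|\partial_pR\|_1+\|\zeta\|_1+C.$$

Some state $s^\ast$ has $d_{s^\ast}=0$. If the call finished, take the state of its last recorded step. Otherwise take any state with an unfilled quota.

Let $H(s)$ be the expected time for $P_p$ to reach $s^\ast$ from $s$. Then $((I-P_p)H)(s)=1$ for $s\ne s^\ast$. Consequently,

$$\sum_sd_s=d(I-P_p)H\le\|H\|_\infty\,\|d(I-P_p)\|_1.$$

The hitting times are bounded on $\mathcal K$, which completes the proof. $\square$

## E. Proof of Theorem 3.4

Put $e=\min\{1/T^\star(p),c\beta^2\}$, with $c$ from Proposition 3.2. By enlarging $C$, we may assume $e\le\mu^2/2$. If $T<\mu^{-2}$, the claimed bound exceeds one. So assume $T\ge\mu^{-2}$, which gives $\mu n\ge1$ and $n\le2\mu T$. Let $\bar K=\lfloor1/\mu\rfloor$, so that $K\le\bar K$.

### E.1. Two concentration bounds

For each batch and each row $z$, draw an independent infinite sequence of samples from $p_z$. Use its $i$-th element for the $i$-th play of $z$ in that batch.

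The recorded plays of a row are always its first plays in the batch. Thus $\hat p_{k,z}$ is the empirical law of the first $m_{k,z}$ elements of its sequence, and $m_k$ depends only on earlier batches. This defines $m_k$, $\hat p_k$ and $\lambda_k$ for all $k$, whether or not the budget allows batch $k$ to finish. Almost surely, $\operatorname{supp}\lambda_k\subseteq\operatorname{supp}p$.

Define

$$I:=\sum_{k=0}^{\bar K}\sum_zm_{k,z}\mathrm{KL}(\hat p_{k,z}\|p_z).$$

An empirical law of $m$ samples takes a given value $\nu$ with probability at most $e^{-m\mathrm{KL}(\nu\|p_z)}$. It has at most $(m+1)^{|\mathcal S|}$ possible values. Conditioning batch by batch, we get

$$\mathbb E_p\exp(I)\le(2n+1)^{|\mathcal S|^2|\mathcal A|(\bar K+1)}\le T^{6|\mathcal S|^2|\mathcal A|/\mu}.\tag{E.1}$$

By convexity of the divergence,

$$2n\,\mathrm{KL}(\lambda_{k+1,z}\|p_z)\le(2n-m_{k,z})\mathrm{KL}(\lambda_{k,z}\|p_z)+m_{k,z}\mathrm{KL}(\hat p_{k,z}\|p_z).$$

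Sum over $z$ and $1\le k\le K$. Since $\lambda_1=\hat p_0$ and $m_{k,z}\ge n(\omega_{k,z}+\mu)$, telescoping gives

$$n\sum_{k=1}^K\Phi(\lambda_k;\omega_k+\mu\mathbf 1,p)\le I.\tag{E.2}$$

Next, let $\zeta_k$ be the noise vector of Proposition 3.3 for the part of batch $k$ run within the budget. Put $Z=\sum_{k=0}^{\bar K+1}\|\zeta_k\|_1$.

Fix a sign for each pair of a batch and a state. The corresponding signed sum of the entries of the $\zeta_k$ is a martingale with $T$ increments, each confined to an interval of length two. The Azuma–Hoeffding inequality and a union bound over the signs give

$$\mathbb P_p(Z>\mu T)\le2^{3|\mathcal S|/\mu}\exp(-\mu^2T/2).\tag{E.3}$$

### E.2. Most of the budget is used

Consider a completed batch $k\ge1$, and write $\Phi_k=\Phi(\lambda_k;\omega_k,p)$. Each entry of $m_k-n\omega_k$ lies in $[0,2\mu n]$. Since $\partial_{\lambda_k}\omega_k=0$, the inequalities of Pinsker and Jensen give

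$$\|\partial_p\omega_k\|_1\le\sum_z\omega_{k,z}\|\lambda_{k,z}-p_z\|_1\le\sqrt{2\Phi_k}\le\mu+\Phi_k/\mu.$$

By Proposition 3.3, the batch lasts at most

$$n+C\big(\mu n+n\Phi_k/\mu+\|\zeta_k\|_1\big)$$

steps. Batch $0$ and the interrupted batch each record at most $Cn$ transitions. By the same proposition, each lasts at most $C(n+\|\zeta_k\|_1)$ steps.

Adding these durations, and using (E.2) and $Kn\le T$, we obtain

$$T\le Kn+C\big(\mu T+I/\mu+Z\big).$$

Hence there is a constant $C_1$ such that

$$I\le\mu^2T\ \text{ and }\ Z\le\mu T\quad\Longrightarrow\quad Kn\ge(1-C_1\mu)T.\tag{E.4}$$

### E.3. The error probability

Suppose the $j$-th sign is wrong. Then $v_j(p)\sum_{k=1}^K\varphi_{k,j}\le0$. Let $C_0$ be the constant of Proposition 3.2. Summing that proposition over $k$ and using (E.2) gives

$$I\ge(1-C_0\mu)\,Kn\,e.$$

If also $Z\le\mu T$, there are two cases. Either $I>\mu^2T\ge Te$, or (E.4) applies. In both cases $I\ge(1-C\mu)Te$, for any $C\ge C_0+C_1$. Therefore

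$$\mathbb P_p(\hat\imath_T\ne\mathrm{Ans}(p))\le\mathbb P_p\big(I\ge(1-C\mu)Te\big)+\mathbb P_p(Z>\mu T).$$

By (E.1) with Markov's inequality, and by (E.3) with $e\le\mu^2/2$, each term is at most

$$T^{6|\mathcal S|^2|\mathcal A|/\mu}\exp\big(-(1-C\mu)Te\big).$$

This proves the finite-budget bound. Inequality (2) follows because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. $\square$

## F. Proof of Theorem 3.6

**Part (i).** Let $\mathcal I$ be the set of pivotal coordinates. Their signs determine $\psi$. The proof of Theorem 3.4 uses $T^\star$ only through the upper bound of Lemma A.3. It therefore suffices to prove that bound for $T^\star_\psi$, with $Q$ computed from the policies in $\mathcal I$.

For each $\omega$, the proof of that lemma constructs a kernel $q$ that flips some sign $j\in\mathcal I$. This kernel has the same support as $p$, and it is close to $p$ when $Q$ is small. The segment from $p$ to $q$ contains a kernel $q'$ with $v_j(q')=0$. By convexity, $\Phi(p;\omega,q')\le\Phi(p;\omega,q)$.

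Consider the relatively open face of $\mathcal P$ consisting of the kernels with this support. By continuity and compactness, the gradients are nonzero and pairwise nonparallel near $q'$. So are the differentials of the values along the face. Hence, near $q'$, the set $\{v_j=0\}$ is a smooth hypersurface in which the zero sets of the other values are nowhere dense.

It follows that arbitrarily near $q'$ there are two test kernels in the face whose sign vectors differ only at $j$. They have different values of $\psi$, so one of them is an alternative to $p$. Since $\Phi(p;\omega,\cdot)$ is continuous on the face, the required bound follows.

**Part (ii).** Some coordinate, say the first, is pivotal for some choices of the other signs but not for all. The cube is connected, so two choices with different behavior differ in a single coordinate, say the second. We can therefore choose a sign vector $b$ such that

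$$\psi(b)\ne\psi(-b_1,b_2,b_3,\dots),\qquad\psi(b)\ne\psi(+,-b_2,b_3,\dots)=\psi(-,-b_2,b_3,\dots).$$

Take states $\{1,2\}$ with rewards $1$ and $-1$, a uniform $\rho$, $\gamma=1/2$ and $\mathcal A=[J]$. Policy $j$ always plays action $j$. Under $p_\theta$, action $j$ leads to state $1$ with probability $1/2+\theta_j$. Let $\mathcal K=\{p_\theta:\|\theta\|_\infty\le1/4\}$.

Then $v_j(p_\theta)=2\theta_j$. The gradients are nonzero and are supported on disjoint rows. At $\theta=0$, the occupancy $\omega_{sj}=w_j/2$ has $\Lambda_j=1/w_j$.

If the signs of $\theta$ on a set $\mathcal I$ determine $\psi$, then every alternative flips a sign in $\mathcal I$. Applying (A.5) to this subfamily gives

$$\frac1{T^\star_\psi(p_\theta)}\ge\frac{2-o(1)}{\sum_{j\in\mathcal I}\theta_j^{-2}}\qquad\text{as }\theta\to0.\tag{F.1}$$

For small $t>0$, define

$$\theta^0=(b_1t^5,\ b_2t^3,\ b_3t,\dots,b_Jt).$$

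Obtain $\theta^1$ by replacing the first coordinate with $-b_1t^4$. Obtain $\theta^2$ by replacing the second coordinate of $\theta^0$ with $-b_2t^2$. Both have an answer different from that of $\theta^0$.

Lemma B.1 holds for $\psi$ with the same proof. Applied at $p_{\theta^0}$, it gives action masses with $w_1+w_2\le1$ such that

$$E(p_{\theta^1})\le(2+o(1))w_1t^8,\qquad E(p_{\theta^2})\le(2+o(1))w_2t^4.$$

Use (F.1) with $\mathcal I=[J]$ for $\theta^1$, and with $\mathcal I=[J]\setminus\{1\}$ for $\theta^2$. This gives

$$E(p_{\theta^i})\,T^\star_\psi(p_{\theta^i})\le w_i+o(1),\qquad i=1,2.$$

At least one of $w_1,w_2$ is at most $1/2$. Both characteristic times tend to infinity as $t\downarrow0$, because $p_{\theta^0}$ is an alternative at vanishing divergence. $\square$
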